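# The Curse of Concentration with Many Labels: Simplex Classifiers Are the Most Robust at Every Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concentration of measure limits the robustness of every classifier. For two labels on Gaussian data the limit is known exactly, and halfspaces attain it. We determine the limit for any number of labels. For every classifier and every perturbation radius, some linear classifier whose weight vectors form a regular simplex has at least as much robust mass in every class.

This follows from a sharp Gaussian isoperimetric inequality for $K$ sets with prescribed pairwise distances. When the distances tend to zero, it gives the Minkowski-content form of the Gaussian multi-bubble inequality of Milman and Neeman. Our proof uses neither their theorem nor geometric measure theory.

As an application, suppose every label has probability at most $e^{-H}$. Then a perturbation of length $\alpha/\sqrt H$ changes the prediction with probability at least $1-e^{-2\alpha}-o(1)$, and this is optimal for every $\alpha$.

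## 1 Introduction

A classifier $h$ is robust at an instance $x$ if no perturbation of length at most $b$ changes $h(x)$. We call the set of robust instances with prediction $\ell$ the *core* of $\ell$. Different cores are at distance at least $2b$, and in a concentrated space distant sets cannot all be large.

Mahloujifar, Diochnos and Mahmoody [MDM19] derived evasion and poisoning attacks from concentration. Their bound on prediction changes merges the labels into two groups, because the concentration function only concerns two sets. The bound therefore does not distinguish two labels from a million. This leads to our question.

> *How large can the cores of a classifier with $K$ labels be simultaneously, and which classifier is the most robust?*

We answer it exactly for Gaussian instances under Euclidean distance.

**Related prior work.** For $K=2$, the answer is the Gaussian isoperimetric inequality [Bor75, ST78]. Fawzi, Fawzi and Fawzi [FFF18] applied that inequality to each class separately and showed that robustness decays as $K$ grows. Their argument treats each class as a halfspace, which all classes cannot be at once.

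Distances among several sets were studied by Gromov [Gro99], and are bounded through eigenvalues in [CGY96, GH20]. These bounds do not identify the extremal sets.

The closest result is due to Milman and Neeman [MN22]. They proved that, among partitions of $\mathbb R^n$ into $K\le n+1$ cells of given Gaussian measures, simplex partitions have the least Gaussian surface area. This is the first-order term of our question as $b\to0$, and it was applied to generative models in [ITMP23]. For two sets one passes from surface area to positive distances by integration. We know of no such passage for three or more sets. To our knowledge, the question was unanswered for every $K\ge3$ and $b>0$.

The answer was also not assured. Noise stability, another quantity whose limit is surface area, is *not* maximized by simplex partitions when the masses are unequal [HMN16].

**Other definitions of adversarial examples.** We use the prediction-change definition of [DMM18, MDM19]. Our upper bounds on core masses also hold when the robust prediction must be correct, since that only shrinks the cores.

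### 1.1 Our Results

A *simplex classifier* is $h_\theta(x)=\arg\max_\ell(\langle w_\ell,x\rangle+\theta_\ell)$, where $w_1,\dots,w_K$ form a regular simplex of side $\sqrt2$. It exists whenever $n\ge K-1$. These are also the weights seen in the last layer of deep networks under neural collapse [PHD20].

**Theorem 1.1 (Informal).** *For every classifier of Gaussian instances and every radius $b$, some simplex classifier has at least as much core mass in every class. In particular, among $K$ labels some core has mass at most*
$$\mathbf E\big[\Phi(W-\sqrt2\,b)^{K-1}\big],\qquad W\sim\mathcal N(0,1),$$
*and all cores of $h_0$ have exactly this mass.*

The formal result (Theorem 3.1) allows the prescribed distances between the sets to be the side lengths of any nondegenerate Euclidean simplex.

**Many labels.** When all labels are rare, the bound has a simple limit.

**Theorem 1.2 (Informal).** *If each label has probability at most $e^{-H}$, then a budget of $\alpha/\sqrt H$ reaches a second label except with probability $e^{-2\alpha}+o(1)$, and this is optimal. Typically it reaches $e^{\alpha-O(1)}$ labels.*

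Treating the classes separately, as in [FFF18], gives only $e^{-\sqrt2\alpha}$.

**Ideas behind the proof.** We take a counterexample that is extremal over all dimensions and improve it. The main step trades a small part of the randomness of the instance for random biases, one per label. If $x$ is as close as allowed to two other cores, the directions to them form an angle of at least $60^\circ$, because those cores are also far from each other. Slepian's inequality then shows that the trade loses almost no mass. Freezing one combination of the biases now increases the distances, and for a suitable combination the gain exceeds the cost.

Several ingredients have predecessors. From [MN22] we take the comparison with the model through a matrix inequality and its trace, and the use of bias shifts in extra dimensions. Replacing a set by its Gaussian quantile goes back to [Ehr83, Bor03]. Our dimension reduction is a deterministic form of constrained stochastic localization [Eld13, Kla18].

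**Scope.** We do not prove uniqueness of the optimizers. For $n<K-1$ the bounds hold, but we do not claim that they are attained. Hamming distance is not covered.

## 2 Preliminaries

### 2.1 Basic Concepts and Notation

We write $\gamma$ for the standard Gaussian measure in any dimension, $Z$ for a sample from it, $\Phi$ for the normal distribution function, and $\bar\Phi=1-\Phi$. All sets are measurable.

Let $\mathbb R^K_0=\{y:\sum_\ell y_\ell=0\}$ and $e_{\ell j}=e_\ell-e_j$. Symmetric matrices that annihilate the all-ones vector are viewed as operators on $\mathbb R_0^K$, and their inverses are taken there. We write $\langle M,M'\rangle=\operatorname{tr}MM'$.

**Definition 2.1 (Shapes).** A *shape* is a positive definite operator $G$ on $\mathbb R^K_0$. Its *side lengths* are $d_{\ell j}(G)=(e_{\ell j}^\top Ge_{\ell j})^{1/2}$. Sets $A_1,\dots,A_K\subseteq\mathbb R^n$ are *$G$-separated* if $\operatorname{dist}(A_\ell,A_j)\ge d_{\ell j}(G)$ for all $\ell\ne j$.

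A shape is the Gram matrix of the vertices $p_1,\dots,p_K$ of a centered nondegenerate simplex. The matrices $e_{\ell j}e_{\ell j}^\top$, $\ell<j$, form a basis of the symmetric operators on $\mathbb R_0^K$. Hence any small perturbation of the side lengths again gives a shape.

**Definition 2.2 (Model masses).** For $\theta\in\mathbb R^K$, let
$$m_\ell(\theta,G)=\Pr_{Y\sim\mathcal N(\theta,G)}\big[Y_\ell-Y_j\ge d_{\ell j}(G)^2/2\ \text{ for all }j\ne\ell\big].$$

Writing $Y_\ell=\theta_\ell+\langle p_\ell,Z\rangle$ shows that these are the measures of $K$ polyhedra in $\mathbb R^{K-1}$ which are $G$-separated. Adding a constant to all $\theta_\ell$ changes nothing.

### 2.2 Classification Problems

For a classifier $h$ on $(\mathbb R^n,\gamma)$ with countably many labels, let $\mathsf{Core}^\ell_b(h)$ be the set of $x$ such that $h=\ell$ on the closed ball $\mathrm{Ball}_b(x)$. The prediction-change risk and robustness are
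$$\mathsf{Risk}_b(h)=1-\sum_\ell\gamma(\mathsf{Core}_b^\ell(h)),\qquad \mathsf{Rob}(h)=\int_0^\infty(1-\mathsf{Risk}_b(h))\,db.$$
If $G$ is the shape with all sides $2b$, then
$$\gamma(\mathsf{Core}^\ell_b(h_\theta))=\Pr\big[Z_\ell+\theta_\ell\ge Z_j+\theta_j+\sqrt2 b\ \ \forall j\ne\ell\big]=m_\ell(\sqrt2 b\,\theta,G).\tag{1}$$

### 2.3 Some Gaussian Bounds

**Lemma 2.3 (Isoperimetry [Bor75, ST78]).** *If $A,B$ have positive measure and are at distance at least $d>0$, then $\Phi^{-1}(\gamma(A))+\Phi^{-1}(\gamma(B))\le-d$. Every $\sigma$-Lipschitz function of $Z$ has the law of $g(W)$, where $W\sim\mathcal N(0,1)$ and $g$ is nondecreasing and $\sigma$-Lipschitz.*

**Lemma 2.4 (Neyman–Pearson; see [CRK19]).** *If $0<\gamma(A)<1$, then $x\mapsto\Phi^{-1}(\gamma(A+x))$ is $1$-Lipschitz.*

**Lemma 2.5 (Slepian [Sle62]).** *Let $\xi,\xi'$ be centered Gaussian vectors with unit variances and $\mathbf E\xi_j\xi_k\le\mathbf E\xi'_j\xi'_k$ for all $j,k$. Then $\Pr[\xi_j\ge a_j\ \forall j]\le\Pr[\xi'_j\ge a_j\ \forall j]$ for all $a$.*

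## 3 Separated Sets: Optimality of the Simplex

**Theorem 3.1 (Isoperimetry for $K$ sets).** *Let $A_1,\dots,A_K\subseteq\mathbb R^n$ be $G$-separated.*

1. *For every $\theta$, there is an $\ell$ with $\gamma(A_\ell)\le m_\ell(\theta,G)$.*
2. *If all the sets have positive measure, there is a $\theta$ with $\gamma(A_\ell)\le m_\ell(\theta,G)$ for all $\ell$.*

We first study the model, then show how to add biases to an arbitrary separated family, and then prove the theorem.

### 3.1 The Model to Second Order

**Lemma 3.2.** *Fix a shape $G_0$ and $(\theta^*,t^*)\in\mathbb R_0^K\times(0,\infty)$. The map $(\theta,t)\mapsto m(\theta,tG_0)$ is a diffeomorphism near this point. For small $u\in\mathbb R^K$, define $\Psi(u)=t-t^*$ by*
$$m(\theta,tG_0)=m(\theta^*,t^*G_0)+u.$$
*There are a positive vector $\lambda$, a quadratic form $Q$, and a positive definite $L$ on $\mathbb R_0^K$ with $\langle L,G_0\rangle=2$ such that, for $\Lambda=\operatorname{diag}(\lambda)$,*
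$$\Psi(u)=-\langle\lambda,u\rangle+Q(u)+O(|u|^3),\qquad Q(\Lambda^{-1}y)=\tfrac12y^\top L^{-1}y\quad(y\in\mathbb R^K_0).$$

*Proof.* Put $G=tG_0$ and $d_{\ell j}=d_{\ell j}(G)$. Each $m_\ell$ is an orthant probability of a nondegenerate Gaussian, so it is smooth. Let $f_{\ell j}>0$ be the rate at which $m_\ell$ decreases when the threshold in its $j$th constraint is raised. Up to a common const, this is the integral of the density over the $j$th face of the $\ell$th polyhedron.

Translation by $-Ge_{\ell j}$ maps this face onto the $\ell$th face of the $j$th polyhedron, because
$$2e_{jk}^\top Ge_{\ell j}=d_{\ell k}^2-d_{\ell j}^2-d_{jk}^2.$$
On the face, the translation multiplies the density by $e^{\theta_j-\theta_\ell}$. So for $\lambda_\ell=ae^{-\theta_\ell}$ with $a>0$, we have $\lambda_\ell f_{\ell j}=\lambda_jf_{j\ell}$. Define
$$L=\sum_{\ell<j}\lambda_\ell f_{\ell j}\,e_{\ell j}e_{\ell j}^\top,$$
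and choose $a$ so that $\langle L,G_0\rangle=2$ at $(\theta^*,t^*)$.

Since $\nabla_\theta m_\ell=\sum_jf_{\ell j}e_{\ell j}$, the Jacobian in $\theta$ is $\Lambda^{-1}L$, whose range is $\lambda^\perp$. Differentiating the identity $\sum_\ell ae^{-\theta_\ell}\nabla_\theta m_\ell=0$ gives
$$\sum_\ell\lambda_\ell\nabla^2_\theta m_\ell=L.$$
Changing $t$ changes both the covariance and the thresholds. By the heat equation,
$$\langle\lambda,\partial_tm\rangle=\tfrac12\langle L,G_0\rangle-\tfrac12\sum_{\ell\ne j}\lambda_\ell f_{\ell j}\,d_{\ell j}(G_0)^2=-1.$$
Thus the full Jacobian is invertible and $\nabla\Psi(0)=-\lambda$.

Finally, $\Psi$ vanishes along $\theta=\theta^*+sc$, $t=t^*$. The coefficient of $s^2$ gives $Q(\Lambda^{-1}Lc)=\frac12c^\top Lc$. ∎

### 3.2 Trading Instance Randomness for Random Biases

We need an exact comparison for two nearly opposite constraints.

**Lemma 3.3.** *Let $B=\{z:z_1\ge\psi(z_2,\dots,z_n)\}$ and $B'=\{z:z_1\le\psi'(z_2,\dots,z_n)\}$, where $\psi,\psi'$ are $\sigma$-Lipschitz. Let $F,F'$ be halfspaces with the same respective measures, whose inner unit normals have inner product $(\sigma^2-1)/(\sigma^2+1)$. Then $\gamma(B\cap B')\le\gamma(F\cap F')$.*

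*Proof.* With $E=\{\psi<\psi'\}$,
$$\gamma(B\cap B')=\int_E\Phi(-\psi)\,d\gamma+\int_E\Phi(\psi')\,d\gamma-\gamma(E).$$
In the Gaussian plane $(z_1,w)$, take $F=\{z_1+\sigma w+a\ge0\}$ and $F'=\{-z_1+\sigma w+a'\ge0\}$ with the required measures. Let $T=\{w>w_0\}$ have measure $\gamma(E)$.

By Lemma 2.3, $-\psi$ has the law of $g(W)$ with $g$ nondecreasing and $\sigma$-Lipschitz. The function $\Phi(g(w))-\Phi(a+\sigma w)$ has mean zero, and its sign can only change from positive to negative. Therefore
$$\int_E\Phi(-\psi)\,d\gamma\le\mathbf E[\Phi(g(W))\mathbf 1_{W>w_0}]\le\gamma(F\cap T).$$
The same argument applies to $\psi'$ and $F'$. To finish, note that $\gamma(F\cap T)+\gamma(F'\cap T)-\gamma(T)\le\gamma(F\cap F')$. ∎

Call a $G$-separated family *maximal* if every $x\notin A_\ell$ has $\operatorname{dist}(x,A_j)<d_{\ell j}(G)$ for some $j\ne\ell$. Enlarging each set in turn as much as possible makes any family closed and maximal.

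In the rest of this section, $\varepsilon\to0$ and $\eta=\varepsilon^{3/4}$. Thus $\varepsilon=o(\eta)$ and $\eta^3=o(\varepsilon^2)$. Implicit constants may depend on all the fixed data, including $n$, but not on $\varepsilon$. A quantity is *negligible* if it is $O(\varepsilon^{10})$. For example, $\Pr[\varepsilon|Z|>\eta]$ is negligible.

**Lemma 3.4 (Adding biases).** *Let $A_1,\dots,A_K\subseteq\mathbb R^n$ be a maximal $G$-separated family of nonempty closed sets, and write $d_{\ell j}=d_{\ell j}(G)$. For $Y\sim\mathcal N(0,G)$, put*
$$\xi_{\ell j}=(Y_\ell-Y_j)/d_{\ell j},\qquad \xi_\ell=(\xi_{\ell j})_{j\ne\ell}.$$
*For all small $\varepsilon$ there are sets $A_\ell(\tau)\subseteq\mathbb R^n$, indexed by $\tau=(\tau_j)_{j\ne\ell}$, such that $\{(z,\tau):z\in A_\ell(\tau)\}$ is closed and the following hold.*

1. **Separation.** *If $z\in A_\ell(\tau)$ and $z'\in A_j(\tau')$ with $j\ne\ell$, then $\sqrt{1-\varepsilon^2}\,|z-z'|\ge d_{\ell j}-\tau_j-\tau'_\ell$.*
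2. **Continuity.** *$\gamma(A_\ell(\tau))=\gamma(A_\ell)+O(\eta)$ whenever $\|\tau\|_\infty\le\eta$.*
3. **No second-order loss.** *$\mathbf E\,\gamma(A_\ell(\varepsilon\xi_\ell))\ge\gamma(A_\ell)-O(\eta^3)$.*

*Proof.* Let $A_\ell^+=\{x:\operatorname{dist}(x,A_\ell)\le\eta\}$. For $j\ne\ell$, points $x\in A_\ell^+$ and $x'\in A_j^+$ always satisfy $|x-x'|\ge d_{\ell j}-2\eta$. Call them *partners* if $|x-x'|\le d_{\ell j}+2\eta$. For partners, define
$$\mathcal K(x-x')=\{w:\langle w,x-x'\rangle\ge2\eta|w|\},$$
$$B(x,x')=(A_\ell\cap\mathrm{Ball}_\eta(x))+\mathcal K(x-x'),$$
$$q(x,x')=\Phi^{-1}\big(\Pr[x+\varepsilon Z\in B(x,x')]\big).$$

If $a\in\mathrm{Ball}_\eta(x)$ and $a'\in\mathrm{Ball}_\eta(x')$, every vector in the convex cone $\mathcal K(x-x')$ has nonnegative inner product with $a-a'$. Hence $B(x,x')$ and $B(x',x)$ are at distance at least $d_{\ell j}$. Lemmas 2.3 and 2.4 give
$$\varepsilon q(x,x')+\varepsilon q(x',x)\le|x-x'|-d_{\ell j}.$$

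For $x\in A_\ell^+$, let
$$u_{\ell j}(x)=\min\Big\{\eta,\ \inf_{x'}\varepsilon q(x,x')\Big\},$$
where $x'$ ranges over the partners of $x$ in $A_j^+$. Then $u_{\ell j}(x)+u_{j\ell}(x')\le|x-x'|-d_{\ell j}$ on all of $A^+_\ell\times A^+_j$. For non-partners this follows from the cap $\eta$.

The same inequality holds for the continuous functions
$$U_{\ell j}(x)=\sup_{y\in A_\ell^+}\big(u_{\ell j}(y)-|x-y|\big),$$
which satisfy $U_{\ell j}\ge u_{\ell j}$ on $A_\ell^+$. Put
$$A_\ell(\tau)=\big\{z:\ x=\sqrt{1-\varepsilon^2}\,z\in A_\ell^+\ \text{ and }\ U_{\ell j}(x)+\tau_j\ge0\ \ \forall j\ne\ell\big\}.$$
Part 1 follows by adding the two constraints.

Now fix $\ell$, and let $C$ be the covariance matrix of $\xi_\ell$. It is positive definite, has unit diagonal, and satisfies
$$C_{jk}=\frac{d_{\ell j}^2+d_{\ell k}^2-d_{jk}^2}{2d_{\ell j}d_{\ell k}}.$$
For a partner $x_j\in A_j^+$ of $x$, write $n_j=(x-x_j)/|x-x_j|$. If $j\ne k$, then $|x_j-x_k|\ge d_{jk}-2\eta$, so the law of cosines gives
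$$\langle n_j,n_k\rangle\le C_{jk}+O(\eta).\tag{2}$$

Fix $\sigma\in(0,1)$ with $(\sigma^2-1)/(\sigma^2+1)\le\min_{j,k}C_{jk}$. Call $x\in A_\ell^+$ a *corner* if it has partners with labels $j\ne k$ such that $|n_j+n_k|\ge\sigma/4$. By (2), the angle between these two directions is bounded away from both $0$ and $\pi$.

**Claim 3.5.** *Let $X\sim\mathcal N(0,(1-\varepsilon^2)I)$. The probability that $X$ lies in $A_\ell^+$ and has a partner is $O(\eta)$. The probability that $X$ is a corner is $O(\eta^2)$.*

*Proof of Claim 3.5.* Tile $\mathbb R^n$ by cubes whose diameter is a small constant $r$. Fix cubes $P,P'$ and a label $j$, and let $v$ be the unit vector from the center of $P'$ to the center of $P$.

Suppose $x,y\in P\cap A_\ell^+$ have partners $x',y'\in P'\cap A_j^+$. Then
$$|y-x'|\ge|x-x'|-4\eta,\qquad |x-y'|\ge|y-y'|-4\eta.$$
On $P$, the distance from any point of $P'$ has gradient $v+O(r)$. Therefore
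$$|\langle v,x-y\rangle|\le4\eta+O(r)|x-y|.$$
For small $r$, the set of such points meets each line parallel to $v$ in a set of diameter $O(\eta)$. So its volume is $O(\eta)$.

For corners, fix the labels and cubes of both partners. The last inequality then holds for two uniformly transversal unit vectors $v,v'$. The corresponding set meets each plane parallel to $\operatorname{span}(v,v')$ in a set of diameter $O(\eta)$, so its volume is $O(\eta^2)$.

For each $P$ there are $O(1)$ choices of labels and partner cubes. Also, the maxima of the density of $X$ over the cubes have a bounded sum. This proves the claim. ∎

If $x\in A_\ell^+$ has no partner, then $x\in A_\ell$ by maximality, and $U_{\ell j}(x)\ge\eta$ for every $j$. Since $\Pr[X\in A_\ell]=\gamma(A_\ell)+O(\varepsilon^2)$, Claim 3.5 proves Part 2.

For Part 3, fix $x\in A_\ell^+$ and let $J$ be the set of labels of its partners. Choose any one partner $x_j$ for each $j\in J$. Let $B_j=(B(x,x_j)-x)/\varepsilon$ and $q_j=q(x,x_j)$, so that $\gamma(B_j)=\Phi(q_j)$. We show that
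$$\gamma\Big(\bigcap_{j\in J}B_j\Big)\le\Pr[\xi_{\ell j}\ge-q_j\ \ \forall j\in J]+O(\eta)\,\mathbf 1[x\text{ is a corner}].\tag{3}$$

*Case 1: $x$ is a corner.* The set $B_j$ is closed under addition of $\mathcal K(x-x_j)$. So it is the epigraph, in direction $n_j$, of an $O(\eta)$-Lipschitz function. Replacing this function by its value at the origin changes $B_j$ in measure $O(\eta)$. After matching the measures, $B_j$ therefore differs from $\{z:\langle n_j,z\rangle\ge-q_j\}$ in measure $O(\eta)$.

By (2), Lemma 2.5 compares $(\langle n_j,Z\rangle)_{j\in J}$ with a Gaussian vector whose covariance is $(1-s)C+s\mathbf 1\mathbf 1^\top$, restricted to $J$, for some $s=O(\eta)$. Since $C$ is nonsingular, that vector is within total variation $O(\eta)$ of $(\xi_{\ell j})_{j\in J}$. This gives (3).

*Case 2: $x$ is not a corner.* Three unit vectors cannot be pairwise nearly opposite, so $|J|\le2$. For $|J|\le1$, (3) is an equality.

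If $J=\{j,k\}$, then $|n_j+n_k|<\sigma/4$. Take $n_j$ as the first coordinate direction. For small $\eta$, the cone $\{w:w_1\ge\sigma|(w_2,\dots,w_n)|\}$ lies in $\mathcal K(x-x_j)$, and its negative lies in $\mathcal K(x-x_k)$. Hence Lemma 3.3 applies to $B_j,B_k$. Lemma 2.5 and the choice of $\sigma$ give (3) with no error term.

If $x+\varepsilon Z\in A_\ell$ and $\varepsilon|Z|\le\eta$, then $Z\in\bigcap_{j\in J}B_j$. Take the infimum over partners in (3). The cap $\eta$ has a negligible effect, so
$$\Pr[x+\varepsilon Z\in A_\ell]\le\Pr[U_{\ell j}(x)+\varepsilon\xi_{\ell j}\ge0\ \ \forall j\ne\ell]+O(\eta)\,\mathbf 1[x\text{ is a corner}]+O(\varepsilon^{10}).$$
For $x\notin A_\ell^+$, the left side is negligible. Now average over $x=X$. Since $X+\varepsilon Z$ is standard Gaussian, Claim 3.5 gives Part 3. ∎

### 3.2.1 Reducing the Dimension

Random biases use extra dimensions, so our counterexample must be extremal over all dimensions. The next lemma makes this possible.

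**Lemma 3.6.** *For every $G$-separated family of sets $A_\ell\subseteq\mathbb R^n$ of positive measure and every $\delta>0$, there is a closed $G$-separated family in $\mathbb R^K$ with measures at least $\gamma(A_\ell)-\delta$.*

*Proof.* By inner regularity, assume the sets are compact. For small $\zeta>0$, maximize
$$\min_\ell\big(\Pr[a+SZ\in A_\ell]-\gamma(A_\ell)\big)-\zeta\operatorname{tr}SS^\top$$
over $a\in\mathbb R^n$ and matrices $S$ of operator norm at most $1$. The function is upper semicontinuous, equals $-\zeta n$ at $(0,I)$, and is smaller than that for large $|a|$. So a maximizer exists, and there each probability is at least $\gamma(A_\ell)-\zeta n$.

Suppose $\operatorname{rank}S>K$. Choose a unit vector $w\perp\ker S$ orthogonal to the $K$ vectors $\mathbf E[Z\,\mathbf 1(a+SZ\in A_\ell)]$. The density of $\mathcal N(sw,I-s^2ww^\top)$ with respect to $\gamma$ is $1+s\langle w,z\rangle+O(s^3)$ in $L^1(\gamma)$. So replacing $(a,S)$ by
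$$\big(a+sSw,\ S(I-s^2ww^\top)^{1/2}\big)$$
changes each probability by $O(s^3)$ and lowers the trace by $s^2|Sw|^2$. This contradicts maximality.

Thus $\operatorname{rank}S\le K$. Take the preimages of the sets under the contraction $z\mapsto a+Sz$ on $(\ker S)^\perp$, adding unused coordinates if necessary. ∎

### 3.3 Proof of Theorem 3.1

Suppose Part 1 fails for a shape $G_0$, with $K$ as small as possible. Then $K\ge2$, since $m_1=1$ for one label. By continuity, there are $t_0<1$, $\delta>0$, a vector $\theta$, and $G_0$-separated sets with
$$\gamma(A_\ell)\ge m_\ell(\theta,t_0G_0)+\delta\quad\text{for all }\ell.$$

Fix $\rho\in(t_0,1)$ and define a smoothed least eigenvalue on $\mathbb R_0^K$:
$$\kappa(G)=-\frac\rho\beta\ln\operatorname{tr}\exp\big(-\beta\,G_0^{-1/2}GG_0^{-1/2}\big).$$
Choose $\beta$ large enough that $\kappa(G_0)>t_0$. For every shape $G$,
$$G\succeq\kappa(G)G_0,\qquad\nabla\kappa(G)\succ0,\qquad\langle\nabla\kappa(G),G_0\rangle=\rho.\tag{4}$$

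Call $(A,G,\theta,t)$ *feasible* if $t>0$, the family $A$ is closed and $G$-separated in some dimension, and $\gamma(A_\ell)\ge m_\ell(\theta,tG_0)+\delta$ for all $\ell$. The supremum of $\kappa(G)-t$ over feasible tuples is positive.

**Claim 3.7.** *The supremum is attained.*

*Proof.* Take a maximizing sequence with $\kappa(G)>t$. By (4), $G\succeq tG_0$ along it.

The sets are disjoint, so
$$K\delta\le1-\sum_\ell m_\ell(\theta,tG_0)\le\sum_{\ell<j}\Pr\big[|Y_\ell-Y_j|<t\,d_{\ell j}(G_0)^2/2\big]=O(\sqrt t),$$
uniformly in $\theta$. Thus $t$ and $G$ are bounded below.

By Lemma 3.6, we may place the sets in $\mathbb R^K$ with a loss of mass that tends to zero. Each set then meets a fixed ball. This bounds $G$ from above, and hence $t$.

Pass to a subsequence on which $G$ and $t$ converge and the functions $\operatorname{dist}(\cdot,A_\ell)$ converge locally uniformly. The zero sets of the limits are separated according to the limiting shape. By the reverse Fatou lemma, their masses are at least the upper limits of the masses.

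Finally, normalize $\max_\ell\theta_\ell=0$ and let $\theta$ converge in $[-\infty,0]^K$. Let $I$ be the set of coordinates with finite limits. For $\ell\in I$, the model masses converge to those of the face of the simplex $tG_0$ with vertex set $I$. The limiting sets indexed by $I$ are separated according to that face, and they exceed these masses by at least $\delta$. Minimality of $K$ forces $|I|=K$. So the limit is feasible. ∎

Fix an optimal tuple $(A,G,\theta^*,t^*)$ and make $A$ maximal. Let $v_\ell=\gamma(A_\ell)$, and take $\Psi,\lambda,Q,L$ from Lemma 3.2.

Suppose that a closed $G'$-separated family, in any dimension, has mass vector $v+u$ with $u$ small. It is then feasible with $t=t^*+\Psi(u)$. Optimality gives
$$\kappa(G')-\kappa(G)\le\Psi(u).\tag{5}$$

Write
$$N=\nabla\kappa(G)=\sum_{\ell<j}\nu_{\ell j}e_{\ell j}e_{\ell j}^\top,\qquad \nu_{j\ell}=\nu_{\ell j}.$$
Apply Lemma 3.4 and put $V_\ell(\tau)=\gamma(A_\ell(\tau))$. We use (5) twice.

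**Step 1: the masses respond linearly to the biases.** Choose vectors $\tau_\ell=(\tau_{\ell j})_{j\ne\ell}$ in the box $[-\eta,\eta]^{K-1}$. The sets $A_\ell(\tau_\ell)$ have masses $v_\ell+O(\eta)$ and pairwise distances at least $d_{\ell j}-\tau_{\ell j}-\tau_{j\ell}$. These numbers are the sides of a shape. Expanding (5) to first order gives
$$\sum_\ell R_\ell(\tau_\ell)\le O(\eta^2),\quad\text{where}\quad R_\ell(\tau)=\lambda_\ell(V_\ell(\tau)-v_\ell)-2\sum_{j\ne\ell}\nu_{\ell j}d_{\ell j}\tau_j.$$

Part 3 of Lemma 3.4 gives $\mathbf ER_\ell(\varepsilon\xi_\ell)\ge-O(\eta^3)$. Values outside the box contribute negligibly, so the supremum of each $R_\ell$ over the box is at least $-O(\eta^3)$. The $\tau_\ell$ can be chosen separately, so each supremum is at most $O(\eta^2)$.

It follows that $\mathbf E|R_\ell(\varepsilon\xi_\ell)|=O(\eta^2)$. Since $|R_\ell|=O(\eta)$ on the box, we get $\mathbf ER_\ell(\varepsilon\xi_\ell)^2=O(\eta^3)=o(\varepsilon^2)$. As $\sum_j\nu_{\ell j}d_{\ell j}\xi_{\ell j}=(NY)_\ell$, this says
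$$\big(V_\ell(\varepsilon\xi_\ell)-v_\ell\big)_{\ell}=2\varepsilon\Lambda^{-1}NY+o(\varepsilon)\quad\text{in }L^2.\tag{6}$$

**Step 2: freezing one combination of the biases.** Take $c\in\mathbb R_0^K$ with $c^\top G^{-1}c=1$. Decompose $Y=Wc+TZ'$, where $T=(G-cc^\top)^{1/2}$ and $W,Z'$ are independent standard Gaussians. Regard $\xi_\ell$ as a function of $Y$. For each $w\in\mathbb R$, define
$$\widetilde A_\ell(w)=\big\{(z,y):z\in A_\ell\big(\varepsilon\,\xi_\ell(wc+Ty)\big)\big\}.$$

Let $(z,y)\in\widetilde A_\ell(w)$ and $(z',y')\in\widetilde A_j(w)$, and put $a=(c_\ell-c_j)/d_{\ell j}$. In Part 1 of Lemma 3.4 the terms containing $w$ cancel. By Cauchy–Schwarz,
$$d_{\ell j}\le\sqrt{1-\varepsilon^2}\,|z-z'|+\varepsilon\sqrt{1-a^2}\,|y-y'|\le\sqrt{1-\varepsilon^2a^2}\;\big|(z,y)-(z',y')\big|.$$
The squared distance is thus at least $d_{\ell j}^2+\varepsilon^2(c_\ell-c_j)^2$. So the family is $(G+\varepsilon^2cc^\top)$-separated.

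Let its mass vector be $v+u(w)$. Lemma 3.4 and (6) give three facts:

- $|u(w)|=O(\eta)$ for $|w|\le\ln(1/\varepsilon)$, and the remaining values of $W$ have negligible probability.
- $\mathbf Eu_\ell(W)\ge-O(\eta^3)$ for each $\ell$.
- $u(W)=2\varepsilon W\Lambda^{-1}Nc+o(\varepsilon)$ in $L^2$.

Apply (5) for each $|w|\le\ln(1/\varepsilon)$ and average. By Lemma 3.2,
$$\begin{aligned}\varepsilon^2c^\top Nc&\le-\langle\lambda,\mathbf Eu(W)\rangle+\mathbf EQ(u(W))+O(\eta^3)\\&\le2\varepsilon^2\,c^\top NL^{-1}Nc+o(\varepsilon^2).\end{aligned}$$

Let $\varepsilon\to0$. The direction $c$ was arbitrary, so $N\preceq2NL^{-1}N$. Since $N$ is invertible, this gives $N^{-1}\preceq2L^{-1}$, that is, $L\preceq2N$. By (4),
$$2=\langle L,G_0\rangle\le2\langle N,G_0\rangle=2\rho<2.$$
This contradiction proves Part 1.

For Part 2, maximize $\min_\ell m_\ell(\theta,G)/\gamma(A_\ell)$ over $\theta\in\mathbb R_0^K$. A maximizer exists because the function tends to zero at infinity. There all $K$ ratios are equal. Otherwise, a small common increase of the $\theta_\ell$ with the least ratio would raise the minimum. By Part 1, the common ratio is at least $1$. ∎

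## 4 Evasion and Poisoning Attacks with Many Labels

### 4.1 The Most Robust Classifier

**Theorem 4.1.** *Let $h$ be a classifier on $(\mathbb R^n,\gamma)$, let $b>0$, and suppose the cores of labels $1,\dots,K$ have positive mass. Then some simplex classifier with $K$ labels satisfies*
$$\gamma(\mathsf{Core}^\ell_b(h))\le\gamma(\mathsf{Core}^\ell_b(h_\theta))\qquad(\ell=1,\dots,K).$$
*Moreover, $\min_{\ell\le K}\gamma(\mathsf{Core}_b^\ell(h))\le\mathbf E[\Phi(W-\sqrt2b)^{K-1}]$, with equality for $h_0$.*

*Proof.* Different cores are at distance at least $2b$. Apply Part 2 of Theorem 3.1, and Part 1 with $\theta=0$, together with (1). ∎

**Corollary 4.2 (Small radii).** *If $h$ and $h_\theta$ have the same $K\ge2$ positive class masses, then*
$$\liminf_{b\to0}\mathsf{Risk}_b(h)/\mathsf{Risk}_b(h_\theta)\ge1.$$

*Proof.* We may assume $\mathsf{Risk}_b(h)\to0$. Let $\theta_b\in\mathbb R_0^K$ be given by Theorem 4.1. The class masses of $h_{\theta_b}$ sum to one and dominate the core masses of $h$. So they converge to the class masses of $h$.

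The class masses of $h_\theta$ form the gradient of $\theta\mapsto\mathbf E\max_\ell(Z_\ell+\theta_\ell)$, which is strictly convex on $\mathbb R^K_0$. The least mass tends to zero as $|\theta|\to\infty$. Hence $\theta_b\to\theta$, where we normalize $\theta\in\mathbb R_0^K$.

By (1), $\mathsf{Risk}_b(h_\theta)$ is smooth in $(\theta,b)$ and vanishes at $b=0$ with positive derivative in $b$. Therefore
$$\mathsf{Risk}_b(h)\ge\mathsf{Risk}_b(h_{\theta_b})=(1+o(1))\,\mathsf{Risk}_b(h_\theta).\qquad∎$$

The lower limit of $\mathsf{Risk}_b/(2b)$ is the Gaussian Minkowski content of the decision boundary. So Corollary 4.2 recovers the inequality of [MN22] in that form, though not their uniqueness statement.

**Remark 4.3 (Why the comparison is class by class).** At large radii, $h_0$ need not minimize the *total* risk among balanced classifiers. For $K=3$, its total core mass is $e^{-(2/3+o(1))b^2}$. Three parallel slabs of equal mass retain $e^{-(1/2+o(1))b^2}$ by giving up the middle core.

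### 4.2 Classifiers with Rare Labels

Let $\mathsf{Reach}_b(x)$ be the number of labels that $h$ takes on $\mathrm{Ball}_b(x)$.

**Theorem 4.4.** *Fix $\alpha>0$ and an integer $M\ge1$. Suppose every label of $h$ has probability at most $e^{-H}$, and let $b=\alpha/\sqrt H$. As $H\to\infty$, uniformly in $h$ and $n$:*

1. **Risk.** $\mathsf{Risk}_b(h)\ge1-e^{-2\alpha}-o(1)$.
2. **Robustness.** $\mathsf{Rob}(h)\le(1+o(1))/(2\sqrt H)$.
3. **Reachable labels.** $\Pr[\mathsf{Reach}_b(Z)\le M]\le Me^{1-\alpha}+o(1)$.

*Parts 1 and 2 are asymptotically equalities for $h_0$ with $H=\ln K$.*

*Proof.* We show that any sets $A_\ell$ of mass at most $e^{-H}$, at pairwise distance at least $2b$, have total mass at most $e^{-2\alpha}+o(1)$. It suffices to treat finitely many sets of positive mass.

Put $s=\sqrt2b$ and $r=\sqrt{2H}$, so that $sr=2\alpha$. By Theorem 3.1 and (1), there is a $\theta$ with
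$$\gamma(A_\ell)\le\Pr[Z_\ell+\theta_\ell\ge T_\ell+s],\qquad T_\ell=\max_{j\ne\ell}(Z_j+\theta_j).$$
These events are disjoint. Let $\mu$ be the median of $\max_\ell(Z_\ell+\theta_\ell)$, and call $\ell$ *heavy* if $\theta_\ell\ge\mu-r+1$.

If there are $k$ heavy labels, then $1/2\le(1-\bar\Phi(r-1))^k$. Their sets therefore have total mass at most $e^{-H}/\bar\Phi(r-1)=o(1)$.

By Lemma 2.3, the maximum is below $\mu-\sqrt r$ with probability $o(1)$. Outside that event, the event for a non-heavy $\ell$ is $\{Z_\ell\ge y\}$, where
$$y=\max(T_\ell+s,\ \mu-\sqrt r)-\theta_\ell\ge r-1-\sqrt r.$$
Conditioned on the other coordinates, its probability is
$$\bar\Phi(y)\le e^{-s(y-s/2)}\,\bar\Phi(y-s)\le e^{-2\alpha+o(1)}\,\bar\Phi(T_\ell-\theta_\ell).$$
The numbers $\mathbf E\bar\Phi(T_\ell-\theta_\ell)$ are the class masses of $h_\theta$, so they sum to one. This proves the claimed bound, and with it Part 1.

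For Part 2, apply Lemma 2.3 to a core and the complement of its class. A class of mass $p$ has core mass at most $\Phi(\Phi^{-1}(p)-b)$. For large $H$ this is at most $pe^{-b\sqrt H}$ for every $b$. Part 2 now follows from Part 1 by the reverse Fatou lemma.

For Part 3, keep each label independently with probability $1/M$. Say that $x$ *survives* if $h(x)$ is the only kept label on $\mathrm{Ball}_b(x)$. A point with $\mathsf{Reach}_b(x)\le M$ survives with probability at least $1/(eM)$. Survivors with different labels are at distance greater than $b$. So the bound above, applied with $\alpha/2$, limits their total mass to $e^{-\alpha}+o(1)$.

Finally, the gap between the two largest of $K$ independent standard Gaussians, multiplied by $\sqrt{2\ln K}$, converges to a standard exponential variable [LLR83]. With (1) and the domination used for Part 2, this gives the equalities for $h_0$. ∎

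**Remark 4.5 (Other distributions).** Suppose the instances are the image of a Gaussian under a $\sigma$-Lipschitz map. The preimages of the cores are at distance at least $2b/\sigma$, so the upper bounds on core masses hold with $b/\sigma$ in place of $b$. This covers the uniform distribution on the unit cube, strongly log-concave distributions [Caf00], and Lipschitz generative models as in [FFF18].

**Remark 4.6 (Poisoning).** For a fixed concept, a deterministic learner trained on $m$ Gaussian instances is a classifier on $\mathbb R^{nm}$ whose labels are hypotheses. Consider an adversary who moves the instances by total Euclidean length $b$ and labels them correctly. If no hypothesis is output with probability above $e^{-H}$, then $b=\alpha/\sqrt H$ changes the output with probability at least $1-e^{-2\alpha}-o(1)$, whatever the sample size.
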